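# ON THE NOISY POWER FUNCTION IN MESHFREE NUMERICAL DIFFERENTIATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For functions in the native space of a smooth positive definite kernel, Ling and Ye bounded the error of a regularized derivative estimator by a constant times a noisy power function. We give a short proof, in which the estimator is applied to a function and a noise vector that cancel at the data points. For independent uniform noise, the bound holds at each point in mean square, and with any prescribed probability below one, with constants independent of the data points, the noise level and the derivative. For arbitrary bounded noise, it holds with a constant that depends only on the native norm and the number of data points. The published statement, read for every realization of the noise, asserts independence of this number too. Examples show that this assertion is false, and that our worst-case and mean-square constants cannot be lowered in general.

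## 1. Introduction

Recovering derivatives from measured function values is unstable, and a computed derivative is of little use without an estimate of its error. Kernel methods suit this task because they accept scattered points in any dimension. They have been analyzed for exact data [1, 14], for noisy data by regularization [13], and in a statistical setting [6].

Building on the equivalence of kernel interpolation and kriging [8], Ling and Ye [5] derived a regularized estimator $s_X^{\delta,\alpha}$ and its noisy power function $\sigma_X^{\delta,\alpha}$. Their main result [5, Theorem 3.7], on which their kernel selection rests, concerns the following problem.

> *Let $f$ belong to the native space of a smooth symmetric positive definite (SPD) kernel $K$. Given the data $\mathbf f^\delta=f(X)+\xi$ at $n$ points $X$, with $\|\xi\|_\infty\le\delta$, find a constant $C$, independent of $X$, $\delta$ and $\alpha$, such that*
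> $$\big|D^\alpha f(\mathbf x)-s_X^{\delta,\alpha}(\mathbf x)\big|^2\le C\,\sigma_X^{\delta,\alpha}(\mathbf x)^2. \tag{1.1}$$

In [5], the noise is treated both as a bounded vector and as a uniform random vector, and the distinction matters. Write $\|f\|_K$ for the native norm. For every bounded noise vector, we prove (1.1) with
$$C=\|f\|_K^2+3\delta^{-2}\|\xi\|_2^2\le\|f\|_K^2+3n,$$
which never exceeds the constant constructed in [5]. For uniform random noise, we prove it in mean square and with high probability, with constants that are also independent of $n$. **If (1.1) is required for every realization of the noise, with $C$ independent of $n$, then it is false.** We therefore disprove that form of the theorem.

The closest earlier results concern $\alpha=\mathbf 0$. Vakili *et al.* [11, Proposition 1 and Theorem 1] split the posterior variance into an approximation part and a noise part and deduce confidence intervals; see [10] for recent extensions. Theirs is the shortest earlier route known to us. Like [5], it identifies the variance by expanding a quadratic form and simplifying. Kanagawa *et al.* [3, Proposition 3.8] add a Kronecker delta to the kernel. Lahr *et al.* [4, Lemma 1] obtain the deterministic bound, with a data-dependent refinement, from the representer theorem, two changes of coordinates and a constrained maximization.

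Our proof replaces these calculations by one substitution. The linear system for the weights says that a certain function and a certain noise vector together produce zero data, and the error formula at this pair *is* the variance splitting. The same pair shows that the estimator is optimal. Elements with zero data are the classical source of lower bounds in optimal recovery [2, 7], and we claim neither that device nor the splitting as new. The simplification lies in letting the device prove the upper bound as well.

Section 2 illustrates the idea and translates the stochastic hypothesis of [5]. Section 3 proves the bound and draws some consequences. The proof of the main result consists of Lemma 2.1, formulas (3.3)–(3.4) and Theorem 3.2. In Section 4, we examine the constants, and also the convergence statements of [5] outside the native space.

## 2. Deterministic and Stochastic Viewpoints

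The idea is visible with one observation. Suppose that $K(\mathbf x,\mathbf x)=1$ and that $f(\mathbf x)$ is observed with noise of variance $\tau^2>0$. The regularized estimator divides the observation by $1+\tau^2$, and the squared noisy power function is $\sigma^2=\tau^2/(1+\tau^2)$. Take the function $f=\sigma^2K(\cdot,\mathbf x)$ and the noise $-\sigma^2$. The observation is zero, so the estimate is zero and the error is $\sigma^2$. Thus the variance is itself the error committed on one particular input. We will see that this remains true for any data points and any derivative.

Throughout, we work in the setting of [5]. The set $\Omega\subset\mathbb R^d$ is the closure of a bounded Lipschitz domain, $m>d/2$ is an integer, $K\in C^{2m,1}(\Omega\times\Omega)$ is SPD, $\mathbf x\in\Omega$, and $|\alpha|<m-d/2$. The operators $D_1^\alpha$ and $D_2^\alpha$ act on the first and second arguments of $K$. The native space $\mathcal H_K(\Omega)$ is the Hilbert space in which the functions $K(\cdot,\mathbf y)$ have dense span and $f(\mathbf y)=\langle f,K(\cdot,\mathbf y)\rangle_K$.

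The hypothesis of [5, Theorem 3.7] is $f\in\operatorname{range}(\Gamma_K)$. It refers to the centered Gaussian measure $\mathbb P_K$ on the Sobolev space $\mathcal H^m(\Omega)$ under which the variables $S_{\mathbf y}(\omega):=\omega(\mathbf y)$ have covariance $K$. If $\mathcal H_S$ is their closed span in $L_2(\mathbb P_K)$, then
$$\Gamma_K(V):=\int\omega\,V(\omega)\,\mathbb P_K(\mathrm d\omega)\in\mathcal H^m(\Omega),\qquad V\in\mathcal H_S.$$
The next lemma combines two standard facts, Loève's isometry and the reproducing property for derivatives (cf. [15]).

**LEMMA 2.1.** *The map $\Gamma_K$ is an isometry from $\mathcal H_S$ onto $\mathcal H_K(\Omega)$. The function $\varphi:=D_1^\alpha K(\mathbf x,\cdot)$ belongs to $\mathcal H_K(\Omega)$, and*
$$D^\alpha f(\mathbf x)=\langle f,\varphi\rangle_K\quad\text{for all } f\in\mathcal H_K(\Omega).$$

*Proof.* The functional $S^\alpha_{\mathbf x}(\omega):=D^\alpha\omega(\mathbf x)$ is bounded on $\mathcal H^m(\Omega)$ by the Sobolev embedding. It therefore passes under the integral:
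$$D^\alpha\big(\Gamma_K(V)\big)(\mathbf x)=\mathrm E(VS^\alpha_{\mathbf x}). \tag{2.1}$$
The correspondence $S_{\mathbf y}\mapsto K(\cdot,\mathbf y)$ preserves inner products, so it extends to an isometry $J$ from $\mathcal H_S$ onto $\mathcal H_K(\Omega)$. Since $(JV)(\mathbf y)=\mathrm E(VS_{\mathbf y})$, the case $\alpha=\mathbf 0$ of (2.1) gives $J=\Gamma_K$.

The normal variable $S^\alpha_{\mathbf x}$ has finite variance, so (2.1) shows that $f\mapsto D^\alpha f(\mathbf x)$ is bounded on $\mathcal H_K(\Omega)$. Pairing its Riesz representer with $K(\cdot,\mathbf y)$ shows that the representer takes the value $D_1^\alpha K(\mathbf x,\mathbf y)$ at $\mathbf y$. □

The hypothesis is thus $f\in\mathcal H_K(\Omega)$, and our proofs need the measure $\mathbb P_K$ no further.

## 3. Error Bounds by Vanishing Data

We treat exact data in Section 3.1 and noisy data in Section 3.2, with the following common notation. Let $X=\{\mathbf x_1,\dots,\mathbf x_n\}\subset\Omega$ consist of distinct points, let $\delta\ge0$, and put
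$$\tau^2:=\frac{\delta^2}{3},\qquad \mathsf A_X:=K(X,X),\qquad \mathbf k:=\big(D_1^\alpha K(\mathbf x,\mathbf x_j)\big)_{j=1}^n,\qquad \kappa:=D_1^\alpha D_2^\alpha K(\mathbf x,\mathbf x).$$
The weights $\mathbf w\in\mathbb R^n$ solve
$$(\mathsf A_X+\tau^2\mathsf I_n)\,\mathbf w=\mathbf k, \tag{3.1}$$
and the estimator and the noisy power function of [5] are given by
$$s_X^{\delta,\alpha}(\mathbf x):=\mathbf w^T\mathbf f^\delta,\qquad \sigma^2=\sigma_X^{\delta,\alpha}(\mathbf x)^2:=\kappa-\mathbf w^T\mathbf k. \tag{3.2}$$

Define
$$u:=\varphi-\sum_{j=1}^n w_jK(\cdot,\mathbf x_j)\in\mathcal H_K(\Omega).$$
By Lemma 2.1, the error for any $f\in\mathcal H_K(\Omega)$ and any $\xi\in\mathbb R^n$, of whatever size, is
$$e(f,\xi):=D^\alpha f(\mathbf x)-\mathbf w^T\big(f(X)+\xi\big)=\langle f,u\rangle_K-\mathbf w^T\xi. \tag{3.3}$$
In terms of $u$, the definitions of $\mathbf w$ and $\sigma^2$ read
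$$u(X)=\tau^2\mathbf w,\qquad D^\alpha u(\mathbf x)=\sigma^2. \tag{3.4}$$

### 3.1. Error Bounds for Exact Data

For $\delta=0$, the argument gives the classical power function estimate [14, Theorem 11.4].

**THEOREM 3.1.** *If $\delta=0$, then $\sigma=\|u\|_K$, and $|e(f,\mathbf 0)|\le\|f\|_K\,\sigma$ for all $f\in\mathcal H_K(\Omega)$.*

*Proof.* By (3.4), the function $u$ has zero data, so its error is $\sigma^2$. By (3.3), this error is $\|u\|_K^2$. The bound follows from (3.3) and the Cauchy–Schwarz inequality. □

### 3.2. Error Bounds for Noisy Data

For $\delta>0$, the function $u$ need not vanish on $X$, but the noise can cancel its values. We call $\xi$ *uniform noise* if its entries are independent and uniformly distributed on $[-\delta,\delta]$, with $f,K,X,\delta,\alpha,\mathbf x$ fixed in advance. The entries then have mean $0$ and variance $\tau^2$.

**THEOREM 3.2.** *Let $\delta>0$ and $f\in\operatorname{range}(\Gamma_K)=\mathcal H_K(\Omega)$, and let $\mathbf f^\delta=f(X)+\xi$.*

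*(a) For every $\xi\in\mathbb R^n$,*
$$\big|D^\alpha f(\mathbf x)-s_X^{\delta,\alpha}(\mathbf x)\big|^2\le\Big(\|f\|_K^2+\frac{3\|\xi\|_2^2}{\delta^2}\Big)\,\sigma_X^{\delta,\alpha}(\mathbf x)^2.$$
*In particular, if $\|\xi\|_\infty\le\delta$, then (1.1) holds with $C=\|f\|_K^2+3n$.*

*(b) For uniform noise,*
$$\mathrm E\,\big|D^\alpha f(\mathbf x)-s_X^{\delta,\alpha}(\mathbf x)\big|^2\le\max\{1,\|f\|_K^2\}\;\sigma_X^{\delta,\alpha}(\mathbf x)^2.$$

*Proof.* By (3.4), the function $u$ with the noise $-\tau^2\mathbf w$ has zero data, so its error is $D^\alpha u(\mathbf x)=\sigma^2$. For this pair, (3.3) says
$$\sigma^2=\|u\|_K^2+\tau^2\|\mathbf w\|_2^2. \tag{3.5}$$
Also by (3.3), $e(f,\xi)$ is the inner product of $(f,\xi/\tau)$ and $(u,-\tau\mathbf w)$ in $\mathcal H_K(\Omega)\times\mathbb R^n$. The second vector has norm $\sigma$, so (a) is the Cauchy–Schwarz inequality. For uniform noise, (3.3) gives $\mathrm E\,e(f,\xi)^2=\langle f,u\rangle_K^2+\tau^2\|\mathbf w\|_2^2$, and comparison with (3.5) proves (b). □

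Part (a) contains the inequality that the argument of [5] establishes. The constant there is $C=\mathrm E|U+\Lambda|^2$, where $f=\Gamma_K(U)$. The variable $\Lambda$ is independent of $U$ and represents the realized noise as $\xi=\mathrm E(\tilde\xi\Lambda)$, with $\tilde\xi$ a uniform noise vector. Since $U$ is centered and the variables $\tilde\xi_j/\tau$ are orthonormal, Bessel's inequality gives
$$\mathrm E|U+\Lambda|^2=\|f\|_K^2+\mathrm E\Lambda^2\ge\|f\|_K^2+3\delta^{-2}\|\xi\|_2^2.$$
So no choice of $\Lambda$ improves on (a). This also locates the gap in [5]: the variable $\Lambda$ depends on the realized noise, and $\mathrm E\Lambda^2\ge3n$ when all $|\xi_j|=\delta$.

For uniform noise, a constant free of $n$ is available outside an event of small probability. The step from (3.5) to this statement follows [11, Theorem 1].

**COROLLARY 3.3.** *Let $f\in\mathcal H_K(\Omega)$, $\delta>0$ and $0<p<1$. For uniform noise and each fixed $X,\alpha,\mathbf x$, the bound (1.1) holds with probability at least $1-p$, with $C=\|f\|_K^2+2\log(2/p)$.*

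*Proof.* Since $(2k+1)!\ge6^kk!$, comparison of power series gives
$$\mathrm E\exp(t\xi_j)=\frac{\sinh(t\delta)}{t\delta}\le\exp(t^2\tau^2/2).$$
Put $b:=\sqrt{2\log(2/p)}$. By independence and Chernoff's bound, $|\mathbf w^T\xi|\le b\tau\|\mathbf w\|_2$ with probability at least $1-p$. On this event, (3.3) and (3.5) give
$$|e(f,\xi)|\le\|f\|_K\|u\|_K+b\tau\|\mathbf w\|_2\le\big(\|f\|_K^2+b^2\big)^{1/2}\sigma.\qquad\square$$

In [5], the estimator is introduced through the weights $\mathbf v\in\mathbb R^n$ that minimize a mean squared error over both the Gaussian process and the noise. With the covariances used there, that error equals
$$Q(\mathbf v):=\|u_{\mathbf v}\|_K^2+\tau^2\|\mathbf v\|_2^2,\qquad u_{\mathbf v}:=\varphi-\sum_{j=1}^nv_jK(\cdot,\mathbf x_j).$$
The pair with zero data also proves that this definition leads to (3.1), which is the content of [5, Theorem 3.4].

**COROLLARY 3.4.** *For $\delta>0$, the unique minimizer of $Q$ is $\mathbf w$.*

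*Proof.* By (3.4), every $\mathbf v$ satisfies
$$\langle u,u_{\mathbf v}\rangle_K+\tau^2\mathbf w^T\mathbf v=D^\alpha u(\mathbf x)-\mathbf v^T\big(u(X)-\tau^2\mathbf w\big)=\sigma^2.$$
Subtracting the case $\mathbf v=\mathbf w$ shows that $(u,\tau\mathbf w)$ is orthogonal to $(u_{\mathbf v}-u,\tau(\mathbf v-\mathbf w))$. Hence $Q(\mathbf v)\ge Q(\mathbf w)+\tau^2\|\mathbf v-\mathbf w\|_2^2$. □

Finally, (3.4) and (3.5) give convergence in the native space. The point sets need not be nested, and the noise level need not tend to zero.

**THEOREM 3.5.** *Let the fill distances of the finite sets $X_i\subset\Omega$ tend to zero, and let $0\le\delta_i\le\delta_0$. Then $\sigma_{X_i}^{\delta_i,\alpha}(\mathbf x)\to0$. Hence, for $f\in\mathcal H_K(\Omega)$, the estimators converge to $D^\alpha f(\mathbf x)$ for exact data, and in mean square for uniform noise.*

*Proof.* Let $u_i$ and $\sigma_i$ correspond to $(X_i,\delta_i)$. Since $\sigma_i^2\le\kappa$ by (3.2), and (3.5) also holds for $\delta=0$, we have
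$$\|u_i\|_K^2\le\kappa,\qquad\|u_i(X_i)\|_2^2\le\delta_0^2\kappa/3.$$
Fix $\mathbf z\in\Omega$ and $r>0$, and let $B:=\{\mathbf y\in\Omega:\|\mathbf y-\mathbf z\|_2<r\}$. This set is infinite and relatively open, so the number $N_i$ of points of $X_i$ in $B$ tends to infinity. At one of these points, $u_i^2\le\delta_0^2\kappa/(3N_i)$. Therefore
$$\limsup_{i\to\infty}|u_i(\mathbf z)|\le\sqrt\kappa\,\sup_{\mathbf y\in B}\|K(\cdot,\mathbf y)-K(\cdot,\mathbf z)\|_K.$$
The right side tends to zero with $r$, because $K$ is continuous. Thus the bounded sequence $u_i$ tends to zero pointwise, and hence weakly. It follows that $\sigma_i^2=\langle u_i,\varphi\rangle_K\to0$. Theorems 3.1 and 3.2 give the remaining assertions. □

## 4. Identifying the best constants

It remains to ask whether the constants in Theorem 3.2 can be lowered, and whether the native space hypothesis in Theorem 3.5 can be dropped. In general, both answers are negative.

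### 4.1. Examples

**Example 1: Clustered points.** Let $K$ be any kernel as in Section 2, and let $\alpha=\mathbf 0$, so that $\kappa=K(\mathbf x,\mathbf x)>0$. Let $\delta>0$, write $\xi_j=\delta\eta_j$ with $|\eta_j|\le1$, and put $T_n:=\eta_1+\dots+\eta_n$.

The matrix in (3.1) stays invertible when points coincide, so $\mathbf w$, $\sigma^2$ and $e(f,\xi)$ are continuous in $(\mathbf x_1,\dots,\mathbf x_n)\in\Omega^n$. As $n$ distinct points tend to $\mathbf x$,
$$w_j\to\frac{\kappa}{n\kappa+\tau^2},\qquad \sigma^2\to\frac{\kappa\tau^2}{n\kappa+\tau^2},\qquad \frac{e(f,\xi)^2}{\sigma^2}\to R:=\frac{\big(\tau f(\mathbf x)-\sqrt3\,\kappa T_n\big)^2}{\kappa\,(n\kappa+\tau^2)}.$$
Any constant in (1.1) that serves all sets of $n$ points is therefore at least $R$. This has four consequences.

- Fix $f$ and $\delta$, and take all $\eta_j=1$. Then $R\sim3n$ as $n\to\infty$. So no $f$ admits a worst-case constant independent of $n$.
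- Take $f=cK(\cdot,\mathbf x)$ with $c>0$, $\delta=c\kappa$ and all $\eta_j=-1$. Then $R=c^2\kappa+3n=\|f\|_K^2+3n$. So this constant in Theorem 3.2(a) is sharp for every $n$ and every positive value of $\|f\|_K$.
- For the same $f$ and uniform noise, $\mathrm ER=(\tau^2\|f\|_K^2+n\kappa)/(\tau^2+n\kappa)$. This tends to $1$ as $\delta\to0$ and to $\|f\|_K^2$ as $\delta\to\infty$. So the constant in Theorem 3.2(b) is sharp.
- Let $\eta_1,\eta_2,\dots$ be independent and uniform on $[-1,1]$. For every $f$, we have $R\to3T_n^2/n$ as $\delta\to0$. This is almost surely unbounded in $n$, by the law of the iterated logarithm. So even a constant depending on the sequence $(\eta_j)$ cannot serve all $X$ and $\delta$.

**Example 2: Smooth noise.** The failure is not confined to clusters or to $\alpha=\mathbf 0$. Fix $f\in\mathcal H_K(\Omega)$, $\delta>0$, and any $\alpha,\mathbf x$ with $\kappa>0$. Choose $t>0$ so small that $g:=t\varphi$ satisfies $\|g\|_\infty<\delta$, and take $\xi=g(X)$. The data are then the exact values of $f+g$, so
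$$e(f,g(X))=e(f+g,\mathbf 0)-t\kappa.$$
Let the fill distance of $X$ tend to zero. Then $\sigma\to0$ by Theorem 3.5, and $e(f+g,\mathbf 0)\to0$ by Theorem 3.2(a). The left side of (1.1) tends to $t^2\kappa^2>0$, while the right side tends to zero for any fixed $C$. For each sufficiently fine $X$, the violation persists in a neighborhood of $g(X)$, so it has positive probability under uniform noise.

**Example 3: Functions outside the native space.** Convergence is asserted in [5, Theorems 3.2 and 3.6] for every $f\in\mathcal H^m(\Omega)$. We disprove this by adapting two arguments of Vazquez and Bect [12], based on analyticity and on uniform boundedness.

Let $\Omega=[0,1]$, $K(x,y)=\exp(-(x-y)^2)$, $0\le\alpha\le m-1$ and $\delta=0$, and take the evaluation point $x=3/4$. The native space consists of the functions $\exp(-y^2)\sum_ja_jy^j$ with $\sum_j2^{-j}j!\,a_j^2<\infty$; see [9]. Its elements are analytic. It is dense in $\mathcal H^m(\Omega)$, because the polynomials are.

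Let $Y$ be a finite set not containing $x$, and put $Y_i:=Y\cup\{j2^{-i}:0\le j\le2^{i-1}\}$. The associated functions $u_i$ are bounded in $\mathcal H_K(\Omega)$ and vanish on $Y_i$. Every weak limit point vanishes on $[0,1/2]$ and hence, by analyticity, everywhere. Thus $\sigma_i^2=\langle u_i,\varphi\rangle_K\to0$.

By Theorem 3.1, the error functionals $e(\cdot,\mathbf 0)$ of the sets $Y_i$ tend to zero on a dense subspace of $\mathcal H^m(\Omega)$. However, they all equal $1$ on a smooth function $\psi$ that vanishes on $Y\cup[0,1/2]$ and has $D^\alpha\psi(x)=1$. Their norms on $\mathcal H^m(\Omega)$ are therefore unbounded.

Now alternate two steps: add the next term of a dense sequence in $\Omega\setminus\{x\}$, and enlarge the resulting set as above. This produces nested sets $X_i$ whose fill distances tend to zero and whose error functionals have norms at least $i$. By the Banach–Steinhaus theorem, the estimators from exact data are unbounded for some $f\in\mathcal H^m(\Omega)$. For each fixed $X_i$, the noisy estimator tends to the exact one as $\delta\to0$. The joint limit in [5, Theorem 3.6] therefore fails for the same $f$.

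## 5. Conclusions

The squared noisy power function is the error that the estimator commits on one input with zero data. For functions in the native space, this observation and the Cauchy–Schwarz inequality prove the bound of Ling and Ye with explicit constants. Under uniform noise, the constant is independent of the data points, the noise level and the derivative, both in mean square and at any fixed confidence level. In the worst case over bounded noise, the sharp general constant is $\|f\|_K^2+3n$, and its dependence on $n$ cannot be removed.

The probabilistic bounds are pointwise and require a kernel fixed before the noise is drawn. If the shape parameter is selected from the data, as in [5], then Theorem 3.2(a) still applies whenever $f$ lies in the native space of the selected kernel. We have not proved a bound with a constant free of $n$ for such a selection.
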